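\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\card}{\mathtt{card}}
\newcommand{\ws}{\mathtt{ws}}
\newcommand{\dg}{\mathtt{deg}}
\newcommand{\lex}{\mathtt{lex}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nm}{\mathrm{name}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Inapproximability of the Simplest Model\\ for Subset Comparisons with Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the simplest $\theta$-additive model explaining a set $R$ of comparisons between subsets of $n$ elements can be approximated. Gilbert, Ouaguenouni, \"Ozt\"urk and Spanjaard proved that the exact problem is NP-complete. We show that, for every $\varepsilon>0$, it is NP-hard to distinguish instances having a model of minimum degree and total size at most $|R|^{\varepsilon}$ from instances whose models, of any degree, all need $|R|^{1-\varepsilon}$ parameters. This holds even when $n=O(\log|R|)$. Unless $\mathrm{P}=\mathrm{NP}$, the trivial approximation ratio $O(|R|)$ thus has the best possible exponent, and the best ratio in terms of the number of elements is $2^{\Theta(n)}$. The result covers all three NP-hard simplicity criteria of Gilbert et al. The reduction is deterministic and does not use the PCP theorem.
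\end{abstract}

\section{Introduction}

When a decision maker compares teams, baskets of goods, or products described by binary features, the worth of a subset is seldom the sum of the worths of its members. Two players may complement each other, or get in each other's way. The $\theta$-additive model of Gilbert, Ouaguenouni, \"Ozt\"urk and Spanjaard~\cite{GOOS}, which extends a model of Fishburn and LaValle~\cite{FL}, accounts for this by giving a real value to each set in a family $\theta$ of interactions. Their learning method retains the simplest families that explain the observed comparisons, and predicts a preference when all the resulting utility functions agree.

The first task is therefore to find out how simple an explanation can be. Gilbert et al.\ prove that this is NP-complete when simplicity is measured by the number of interactions or by their total size~\cite[Theorem~1]{GOOS}. They also obtain NP-hardness for the lexicographic criterion used in their method, which minimizes the degree first.

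\paragraph{Objective of the paper.}
These results leave open whether a nearly simplest model can be found efficiently. We show that it cannot, unless $\mathrm{P}=\mathrm{NP}$, whichever of the two natural parameters is used to measure the ratio.

The first parameter is the number $|R|$ of comparisons. Storing one value per observed alternative gives a model with at most $2|R|$ parameters. We prove that no polynomial-time algorithm can guarantee fewer than $|R|^{1-\varepsilon}$ parameters, even when $|R|^{\varepsilon}$ suffice.

The second is the number $n$ of elements. Using every possible interaction gives a ratio of at most $2^n$. We prove that a ratio of $2^{\gamma n}$ is out of reach, for an absolute constant $\gamma>0$.

Both statements follow from one gap theorem (Theorem~\ref{th:main}), whose instances have only $O(\log|R|)$ elements.

\paragraph{Computational setting.}
The comparisons are given as an explicit list of pairs of binary vectors. All our instances are acyclic, so the difficulty never comes from inconsistent data. Reductions are deterministic, many-one and polynomial-time. The only hardness result we use is the NP-completeness of \textsc{Exact Cover}~\cite{Karp}. Logarithms are in base~2, and $[k]=\{1,\dots,k\}$.

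\paragraph{Organization of the paper.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the problem. The gap theorem is stated and proved in Section~\ref{sec:hard}. Section~\ref{sec:cons} draws its consequences for approximation algorithms.

\section{Related work}\label{sec:related}

The reduction of Gilbert et al.\ from \textsc{Hitting Set} preserves the optimum. Combined with the theorem of Dinur and Steurer~\cite{DS}, it gives a logarithmic inapproximability factor. Larger factors are known for two neighbouring families of problems.

\begin{enumerate}
\item \emph{Sparse solutions of linear systems.} Amaldi and Kann~\cite{AK} exclude a ratio $2^{\log^{1-\varepsilon}N}$ for real equations and inequalities in $N$ variables, unless NP has quasi-polynomial algorithms. Foster, Karloff and Thaler~\cite{FKT} treat approximate solutions. Polynomial factors were obtained in 2026 for lattices and codes. They include OpenAI's reduction for the closest vector problem (see the account by Hair and Sahai~\cite{HS}) and Song's factor $N^{1-\varepsilon}$ for the binary nearest codeword problem (see Gao~\cite{Gao}). In all these problems the reduction chooses the columns of the system. Here the learner may use any product of the given features, and such a product can act as a slack variable for a comparison.

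\item \emph{Small hypotheses consistent with a sample.} Ghoshal and Saket~\cite{GS} show that two-term DNF formulas are NP-hard to learn by functions of a constant number of halfspaces. Daniely and Vardi~\cite{DV} show that sparse polynomial threshold functions are hard to learn, assuming the existence of suitable local pseudorandom generators.
\end{enumerate}

The statements closest to ours are those of Alekhnovich et al.~\cite{ABFKP} and of Chalermsook, Laekhanukit and Nanongkai~\cite{CLN}. They give a gap of $M^{\varepsilon}$ against $M^{1-\varepsilon}$ for the smallest DNF or CNF formula consistent with a sample of size $M$. These formulas allow no cancellation between terms, and the hard instances have polynomially many variables. With $O(\log M)$ variables, greedy set covering approximates the smallest DNF within $O(\log M)$. Our theorem thus has no counterpart for DNF formulas, unless $\mathrm{P}=\mathrm{NP}$.

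The proof borrows several tools. It passes through minimum satisfying assignments of monotone circuits, a problem studied by Alekhnovich et al.~\cite{ABMP} and connected to learning, through secret sharing, by Hirahara~\cite{Hir}. Amplifying a gap by composing a circuit with itself is a standard device for that problem. Our auxiliary Lemma~\ref{lem:circuit} encodes a witness by values of polynomials, in the spirit of the 2026 reductions above. Its counting step is the argument of Parvaresh and Vardy~\cite{PV}, in the folded form of Guruswami and Rudra~\cite{GR}. To turn sparsity into low degree we use selectors in the manner of Krause and Pudl\'ak~\cite{KP}, the coset coding of Ozarow and Wyner~\cite{OW}, and the symmetrization of Minsky and Papert~\cite{MP}. Our contribution is a system of strict comparisons that forces a sparse utility function, whatever its interactions, to evaluate the composed circuit, at almost no cost in size.

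\section{From the $\theta$-additive model to a gap problem}\label{sec:model}

We use the notation of~\cite{GOOS}. Alternatives are subsets of a set $\mathcal F$ of $n$ elements. For a family $\theta$ of nonempty subsets of $\mathcal F$ and real values $(v_S)_{S\in\theta}$, let
\[
f_{\theta,v}(A)=\sum_{S\in\theta}v_S\,I_A(S),\qquad I_A(S)=\one[S\subseteq A].
\]
This is a multilinear polynomial in the characteristic vector of $A$, with one monomial for each $S\in\theta$. A constant term would affect no comparison, so it can always be dropped.

Given a set $R$ of ordered pairs of alternatives, $\theta$ is a \emph{model} of $R$ if some $v$ satisfies $f_{\theta,v}(A)>f_{\theta,v}(B)$ for all $(A,B)\in R$. The set of models is $\Theta^R$. Simplicity is measured by
\[
\card(\theta)=|\theta|,\qquad \ws(\theta)=\sum_{S\in\theta}|S|,\qquad \dg(\theta)=\max_{S\in\theta}|S|,
\]
or by the criterion $\lex$, which minimizes $\dg$, then $\card$, then $\ws$. We write $\dg(R)$ for the least degree of a model, and $\card_{\lex}(R)$ for the least cardinality of a model of that degree.

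\begin{example}\label{ex:parity}
Let $E\subseteq\mathcal F$ and $\star\in E$. For each $T\subseteq E\setminus\{\star\}$, let $R_E$ compare $T$ with $T\cup\{\star\}$ and prefer the one of even size. Adding up these comparisons gives $\sum_{T\subseteq E}(-1)^{|T|}f_{\theta,v}(T)>0$. Only the monomial $E$ contributes to this sum, so every model of $R_E$ contains $E$. Conversely, $R_E$ is satisfied by
\[
f_E(A)=\sum_{\emptyset\ne S\subseteq E}(-2)^{|S|}I_A(S)=(-1)^{|A\cap E|}-1.
\]
\end{example}

We study the following promise problem.

\begin{center}\fbox{\parbox{5.6in}{
\centerline{\textsc{Gap}-$\theta$-$(\varepsilon,\kappa)$}\smallskip
\textbf{INPUT:} An acyclic set $R$ of strict comparisons over $n\le\kappa\log|R|$ elements.\\
\textbf{YES:} Some $\theta\in\Theta^R$ has $\dg(\theta)=\dg(R)$ and $\ws(\theta)\le|R|^{\varepsilon}$.\\
\textbf{NO:} Every $\theta\in\Theta^R$ has $\card(\theta)\ge|R|^{1-\varepsilon}$.}}
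\end{center}

\section{Computational complexity of \textsc{Gap}-$\theta$-$(\varepsilon,\kappa)$}\label{sec:hard}

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1/2)$ there is a constant $\kappa$ such that \textsc{Gap}-$\theta$-$(\varepsilon,\kappa)$ is NP-hard.
\end{theorem}

The proof has the following steps.
\begin{itemize}
\item We build a monotone circuit with $N$ inputs whose smallest satisfying set has size at most $N^{\delta}$ or at least $N^{1-\delta}$ (Subsection~\ref{sec:circuit}).
\item We translate the circuit into comparisons. The alternatives are grouped into $N^r$ small cells, for a large constant $r$ (Subsection~\ref{sec:constr}).
\item A satisfying set $Y$ yields a model with not many more than $|Y|^r$ interactions (Subsection~\ref{sec:compl}).
\item If every satisfying set has size at least $\sigma$, then every model has at least $\sigma^r/(r+1)$ interactions (Subsection~\ref{sec:sound}).
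\end{itemize}
Subsection~\ref{sec:end} combines these bounds.

\subsection{From \textsc{Exact Cover} to monotone circuits}\label{sec:circuit}

A monotone circuit consists of input gates and of AND and OR gates of fan-in two. A set $Y$ of inputs \emph{satisfies} it if the output is true when exactly the inputs in $Y$ are true.

\begin{center}\fbox{\parbox{5.6in}{
\centerline{\textsc{Exact Cover}}\smallskip
\textbf{INPUT:} Subsets $S_1,\dots,S_m$ of $\{0,\dots,\ell-1\}$.\\
\textbf{QUESTION:} Does some subfamily contain each point exactly once?}}
\end{center}

\begin{lemma}\label{lem:circuit}
Fix $\delta\in(0,1)$. An instance of \textsc{Exact Cover} can be transformed in polynomial time into a monotone circuit with at most $N^{11}$ gates, whose input set $X$ has size $N$, such that:
\begin{enumerate}
\item[(i)] $N$ is a power of two, larger than any prescribed constant;
\item[(ii)] $X$ satisfies the circuit and $\emptyset$ does not;
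\item[(iii)] if there is an exact cover, some satisfying set has size at most $N^{\delta}$;
\item[(iv)] otherwise, every satisfying set has size at least $N^{1-\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By repeating sets, we may assume that $m\ge\ell$ and that $m$ is large. Fix an integer $c\ge\max(12,2/\delta)$. Find a prime $q\in[m^c,2m^c]$ and a generator $\zeta$ of $\FF_q^*$ by exhaustive search. In $\FF_q[T]$, put $\alpha_t=\sum_{j\in S_t}T^j$ and $\alpha^*=\sum_{j<\ell}T^j$. As $q>m$, an exact cover exists if and only if $\alpha^*$ is a subset sum of $\alpha_1,\dots,\alpha_m$.

For a polynomial $u$ and $p\in\FF_q$, define the \emph{window}
\[
\win_p(u)=\bigl(u(p),u(\zeta p),\dots,u(\zeta^{c-1}p)\bigr)\in\FF_q^c .
\]
The set $X$ is $\FF_q^c$, padded with dummy inputs up to the next power of two.

\emph{The circuit.} Let $s=4c+4$. For $P\in\FF_q^s$, write $u(P)\in\FF_q^s$ for the values of $u$ at the entries of $P$. For each $P$ we create the following gates, where $t\in[m]$, $a\in\FF_q^s$, $p\in\FF_q$ and $x\in\FF_q^c$:
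\begin{align*}
g^P_0(a,p,x)&=\one[a=0\text{ and }x=0],\\
\tilde g^P_t(a,p,x)&=g^P_{t-1}(a,p,x)\ \vee\ g^P_{t-1}\bigl(a-\alpha_t(P),\,p,\,x-\win_p(\alpha_t)\bigr),\\
g^P_t(a,p,x)&=\tilde g^P_t(a,p,x)\ \wedge\bigwedge_{p'\in\FF_q}\ \bigvee_{x'\in\FF_q^c}\bigl(\tilde g^P_t(a,p',x')\wedge\one[x'\in Y]\bigr).
\end{align*}
The output is the OR of $\bigwedge_P g^P_m(\alpha^*(P),0,\win_0(\alpha^*))$ and of the AND of all inputs. Property (ii) is immediate. In particular the function computed is not constant, so the constant gates can be eliminated. With fan-in two, the number of gates is $O(q^{2s+2c+3})=O(q^{10c+11})$, which is at most $N^{11}$ for large $m$.

\emph{Proof of (iii).} Let $0=u_0,u_1,\dots,u_m=\alpha^*$ be the partial sums of a solution. Let $Y$ consist of all windows of $u_1,\dots,u_m$, so that $|Y|\le mq\le q^2\le N^{\delta}$. By induction on $t$, the gate $g^P_t(u_t(P),p,\win_p(u_t))$ is true for all $P$ and $p$. Hence $Y$ satisfies the circuit.

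\emph{Proof of (iv).} Let $h=\lfloor q/(cm)\rfloor$. For large $m$ we have $h^c\ge q^{c-1}/(2c)^c\ge N^{1-\delta}$. It is thus enough to derive an exact cover from a satisfying set $Y$ with $|Y|<h^c$. Note that $Y\ne X$.

Let $U$ be the set of polynomials of degree less than $m$ whose windows all lie in $Y$. We first show that $|U|<q^c$. Since $|Y|<h^c$, some nonzero polynomial $\Psi$ over $\FF_q$ in $c$ variables, of degree less than $h$ in each, vanishes on $Y\cap\FF_q^c$. For $u\in U$, the polynomial
\[
\Psi\bigl(u(T),u(\zeta T),\dots,u(\zeta^{c-1}T)\bigr)
\]
has $q$ roots and degree less than $chm\le q$, so it is zero. The polynomial $T^{q-1}-\zeta$ is irreducible, because a root $\rho$ has the $q-1$ distinct conjugates $\rho^{q^j}=\zeta^j\rho$. In the field $\FF_q[T]/(T^{q-1}-\zeta)$ we have $u(\zeta^jT)=u^{q^j}$. The members of $U$ are therefore distinct roots, in this field, of $\Psi(Z,Z^q,\dots,Z^{q^{c-1}})$. As $h\le q$, this univariate polynomial is nonzero and has degree less than $q^c$. The bound on $|U|$ follows.

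The set $U^+=\{\alpha^*\}\cup\bigl((U\cup\{0\})+\{0,\alpha_1,\dots,\alpha_m\}\bigr)$ then has at most $q^{c+1}$ members. Two distinct members agree on a uniformly random $P$ with probability at most $(m/q)^s\le q^{-2c-2}$. By the union bound, we can fix $P$ such that $u\mapsto u(P)$ is injective on $U^+$.

We claim that if $g^P_t(a,p,x)$ is true, then some subset sum $u$ of $\alpha_1,\dots,\alpha_t$ lies in $U\cup\{0\}$ and satisfies $u(P)=a$ and $\win_p(u)=x$. This is clear for $t=0$. Assume it for $t-1$. Then every true gate $\tilde g^P_t(a,p',x')$ comes with a subset sum $u\in U^+$ of $\alpha_1,\dots,\alpha_t$ such that $u(P)=a$ and $\win_{p'}(u)=x'$. By injectivity, $u$ depends only on $a$. If $g^P_t(a,p,x)$ is true, its first conjunct provides this $u$, and its other conjuncts say that all windows of the same $u$ lie in $Y$. So $u\in U$, which proves the claim.

Taking $t=m$ gives a subset sum $u\in U^+$ with $u(P)=\alpha^*(P)$. Hence $u=\alpha^*$.
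\end{proof}

\subsection{From monotone circuits to comparisons}\label{sec:constr}

\paragraph{Parameters.}
Choose an integer $D\ge60/\varepsilon$, and define the constants
\[
\delta=12/D,\quad L=D\,2^{D+1},\quad K=L+2D+1,\quad b=2^K,\quad r=6KD,\quad\Lambda=3^K .
\]
Apply Lemma~\ref{lem:circuit} with this $\delta$. Let $G\supseteq X$ be the set of gates and $o$ the output gate. We take $N$ large in terms of $\varepsilon$, and constants in $O(\cdot)$ may depend on $\varepsilon$. Put
\[
\nu=12\log N,\qquad W=6\nu K,\qquad Q=N^r,\qquad \mu=\tfrac14(2\Lambda)^{-|G|}.
\]
These choices give
\begin{equation}\label{eq:par}
2^W=b^{6\nu}=Q^{\delta},\qquad b^{D\nu}=Q^2 .
\end{equation}
Let $H$ be the least integer with $\Lambda K^2\,2^{-H}\le\mu^r$. Then $H=O(|G|)$.

\paragraph{Cells and alternatives.}
A \emph{cell} is a string $z\in X^r$, so there are $Q$ cells. We give each cell a word $\omega_z\in[b]^W$, in such a way that the words of distinct cells agree in at most $D\nu$ positions. The words can be chosen greedily: by~\eqref{eq:par}, each choice excludes at most $2^Wb^{W-D\nu}<b^W/Q$ words. This takes polynomial time, since $b^W=N^{O(1)}$.

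Let $\lambda=\lceil(\log N)/K\rceil$, and note that $r\lambda\le W$. Identify the inputs $x\in X$ with distinct words $(x(1),\dots,x(\lambda))\in[b]^{\lambda}$. The set $\mathcal F$ is the disjoint union of
\begin{itemize}
\item the \emph{name elements} $[r]\times[\lambda]\times[b]$,
\item the \emph{data elements} $[W]\times[b]$,
\item a set $E$ of $2W$ further elements.
\end{itemize}
Write $\nm_i(x)=\{(i,j,x(j)):j\in[\lambda]\}$. For a cell $z$ and $y\in\{0,1\}^W$, define the alternative
\[
A(z,y)=\nm_1(z_1)\cup\dots\cup\nm_r(z_r)\cup\{(p,\omega_z(p)):y_p=1\}.
\]
Distinct pairs $(z,y)$ give distinct alternatives.

\paragraph{Tokens and bundles.}
The bits $y$ encode a multiset of symbols, which we call \emph{tokens}. For $i\in[r]$ and $g\in G$ there is a \emph{gate token} $(i,g)$, of \emph{level} $i$. There are also \emph{scale tokens} $t_0,\dots,t_H$, of level $0$. The token $e=(1,o)$ will serve as a unit of value, and $t_0$ as a negligible tolerance.

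A \emph{bundle} is a multiset of at most $K$ tokens. We write bundles additively. The level of a bundle is the largest level of its tokens, and is $0$ for the empty bundle. There are $O(N^{11})$ tokens and $2^{\nu}=N^{12}$, so we can fix a surjection $\pi$ from $\FF_2^{\nu}$ onto the set consisting of the tokens and a blank symbol.

Let $M$ be a $\nu\times6\nu$ matrix over $\FF_2$ in which every nonempty sum of rows has Hamming weight greater than $\nu$. Its rows can be chosen greedily in polynomial time, because at each step at most
\[
2^{\nu}\sum_{j\le\nu}\binom{6\nu}{j}\le34^{\nu}<2^{6\nu}
\]
vectors are excluded. For every set $J$ of at most $\nu$ coordinates, the map $u\mapsto(Mu,u|_J)$ is onto. Consequently:
\begin{equation}\label{eq:hide}
\text{for uniform }u\in\FF_2^{6\nu},\text{ the bits }u|_J\text{ are independent of }\pi(Mu).
\end{equation}
Split $y$ into $K$ blocks $y^1,\dots,y^K$ of $6\nu$ bits. The bundle $C(y)$ consists of the non-blank symbols among $\pi(My^1),\dots,\pi(My^K)$. Every bundle arises in this way.

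\paragraph{Rules.}
Each cell $z$ has the following \emph{rules}, written $a\to(a',a'')$:
\begin{itemize}
\item $(i,g)\to((i,g'),(i,g''))$, for each $i\in[r]$ and each OR gate $g=g'\vee g''$;
\item $(i,g)\to((i,g'),(i,g'))$, for each $i\in[r]$, each AND gate $g$ and each argument $g'$ of $g$;
\item $(i,z_i)\to((i+1,o),(i+1,o))$, for each $i\in[r-1]$.
\end{itemize}

\paragraph{Comparisons.}
The notation $[z,C]\succ[z',C']$ means that $R$ contains all pairs $(A(z,y),A(z',y'))$ with $C(y)=C$ and $C(y')=C'$. The set $R$ consists of $R_E$ from Example~\ref{ex:parity} and of the following comparisons, for every cell $z$:
\begin{align}
[z,\,C+a]&\succ[z,\,C] &&|C|<K,\ a\text{ any token};\tag{R1}\\
[z,\,C+a'+a'']&\succ[z,\,C+a] &&|C|\le D,\ a\to(a',a'')\text{ a rule of }z;\tag{R2}\\
[z,\,C+t_{h+1}]&\succ[z,\,C+Lt_h] &&|C|\le D,\ 0\le h<H;\tag{R3}\\
[z,\,(D+1)e]&\succ[z,\,C+t_H] &&|C|\le D;\tag{R4}\\
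[z,\,C+(K-D)t_0]&\succ[z,\,C+(r,z_r)] &&|C|\le D.\tag{R5}
\end{align}
Finally, for each $i\in[r]$ and all cells $z,z'$ that agree outside coordinate $i$, we include
\begin{equation}
[z',\,C+t_0]\succ[z,\,C]\qquad |C|\le D+1,\ C\text{ of level at most }i.\tag{R6}
\end{equation}

The construction takes polynomial time. Each cell contains $2^W$ alternatives and is compared with at most $rN$ cells. Since $N=Q^{1/r}$ and $1/r<\delta$, we obtain
\begin{equation}\label{eq:size}
Q\le|R|\le(rNQ+1)\,4^W\le Q^{1+3\delta},\qquad n=O(\log N)=O(\log|R|).
\end{equation}

\subsection{Building a model from a satisfying set}\label{sec:compl}

\begin{lemma}\label{lem:compl}
If $Y$ satisfies the circuit, then $R$ has a model of degree $2W$ and cardinality $O(|Y|^rQ^{2\delta})$. Moreover, $R$ is always acyclic and $\dg(R)=2W$.
\end{lemma}

\begin{proof}
Let $\eta=(L+1)^{-H}$. In cell $z$, give the tokens the values
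\[
\val_z(t_h)=\eta(L+1)^h,\qquad
\val_z(i,g)=\eta+\one[z_1,\dots,z_{i-1}\in Y]\cdot\one[g\text{ is true under }Y].
\]
All values lie in $(0,1+\eta]$, with $\val_z(t_H)=1$ and $\val_z(e)=1+\eta$. Define
\begin{equation}\label{eq:f}
f(A(z,y))=\sum_{a\in C(y)}\val_z(a)+\one[z\in Y^r]\cdot\one\bigl[\,|C(y)|\ge K-D\,\bigr],
\end{equation}
and call the last term the \emph{bonus}.

\emph{The comparisons hold.} Values are positive and the bonus is monotone, which gives (R1). The less preferred bundles in (R2)--(R6) have at most $L+D<K-D$ tokens, so they receive no bonus. In a rule $a\to(a',a'')$, if $a$ has value $1+\eta$ then so does $a'$ or $a''$. This gives (R2). The comparisons (R3) follow from $L+1>L$, and (R4) from $(D+1)(1+\eta)>D(1+\eta)+1$. In (R5), the tokens added on the left contribute $(K-D)\eta+\one[z\in Y^r]$, bonus included, whereas $\val_z(r,z_r)=\eta+\one[z\in Y^r]$. Lastly, the value of a token of level at most $i$ does not depend on $z_i$, which gives (R6).

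\emph{Few monomials are needed.} On all the alternatives $A=A(z,y)$ we have
\[
y_p=\sum_{j\in[b]}I_A(\{(p,j)\}),\qquad \one[z_i\in Y]=\sum_{x\in Y}I_A(\nm_i(x)).
\]
Any function of one block is a multilinear polynomial in its $6\nu$ bits. It therefore expands into at most $(b+1)^{6\nu}\le Q^{2\delta}$ monomials, of degree at most $6\nu$. The contribution of one block to the sum in~\eqref{eq:f} is a sum of $r+1$ such functions, each multiplied by at most $r$ indicators $\one[z_i\in Y]$. The whole sum thus needs at most $K(r+1)|Y|^rQ^{2\delta}$ monomials.

The bonus is a sum over $z\in Y^r$. The term for $z$ is the monomial $\bigcup_i\nm_i(z_i)$, multiplied by a multilinear polynomial in the $W$ elements $(p,\omega_z(p))$. This needs at most $|Y|^rQ^{\delta}$ monomials. All monomials so far avoid $E$ and have degree at most $W+r\lambda\le2W$.

Now add the polynomial $f_E$ of Example~\ref{ex:parity}, which has degree $2W$ and fewer than $Q^{2\delta}$ monomials. It vanishes on every $A(z,y)$, and the polynomial built above is constant on the subsets of $E$. The sum therefore satisfies all of $R$.

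Since $Y=X$ always satisfies the circuit, $R$ is acyclic and $\dg(R)\le2W$. Every model contains $E$, so $\dg(R)=2W$.
\end{proof}

\subsection{Bounding the size of an arbitrary model}\label{sec:sound}

Fix $\theta\in\Theta^R$ and a function $f=f_{\theta,v}$ satisfying $R$. We make no assumption on its degree or on its coefficients.

Say that $S\in\theta$ \emph{spoils} the cell $z$ if $S$ has more than $D\nu$ data elements, all of the form $(p,\omega_z(p))$. By the choice of the words $\omega_z$, each $S$ spoils at most one cell. A cell is \emph{good} if it is not spoiled. All but at most $|\theta|$ cells are thus good.

The idea is as follows. Within good cells, the comparisons carry a noticeable marginal value from the output gate to many inputs, then into neighbouring cells and on to the next level. At the last level, (R5) requires negligible tokens to outweigh this value, which is impossible in a good cell. Many cells must therefore be spoiled.

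We first average $f$ over the encodings of a bundle $C$. Pad $C$ with blanks to length $K$ and permute it uniformly at random, obtaining $(a_1,\dots,a_K)$. Then choose the blocks $y^j$ independently and uniformly subject to $\pi(My^j)=a_j$. Set
\[
F_z(C)=\mathbb E\,f(A(z,y)),\qquad \Delta_z(a\mid C)=F_z(C+a)-F_z(C)\quad(|C|<K).
\]
Each comparison $[z,C]\succ[z',C']$ implies $F_z(C)>F_{z'}(C')$. In particular, all the marginal values $\Delta_z(a\mid C)$ are positive by (R1).

\begin{lemma}\label{lem:low}
Let $z$ be a good cell, $a$ a token and $C$ a bundle with $|C|<K$.
\begin{enumerate}
\item[(i)] $\Delta_z(a\mid C)\le\Lambda\max\{\Delta_z(a\mid C'):C'\subseteq C,\ |C'|\le D\}$.
\item[(ii)] On $\{0,\dots,K-|C|\}$, the map $j\mapsto F_z(C+ja)$ agrees with a polynomial of degree at most $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $z$ is good, $y\mapsto f(A(z,y))$ is a polynomial of degree at most $D\nu$. Each of its monomials has more than $\nu$ variables in at most $D$ blocks. By~\eqref{eq:hide} and the independence of the blocks, its expectation given $(a_1,\dots,a_K)$ depends on at most $D$ of the $a_j$. Hence $F_z$, viewed as a symmetric function of $K$ symbols, is a sum of functions of at most $D$ symbols each.

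For (i), list the tokens of $C$. For $J\subseteq[|C|]$, let $C_J$ be obtained by replacing the tokens outside $J$ by blanks. The function $J\mapsto\Delta_z(a\mid C_J)$ has degree at most $D$ in the characteristic vector of $J$. M\"obius inversion gives
\[
\Delta_z(a\mid C)=\sum_{J\subseteq[|C|],\ |J|\le D}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\Delta_z(a\mid C_{J'}),
\]
and this sum has at most $3^K=\Lambda$ terms.

For (ii), fill each of the $K-|C|$ free positions with $a$ or with a blank. This defines a symmetric function of degree at most $D$ on a Boolean cube. Its value at a point of weight $j$ is a fixed linear combination of $\binom j0,\dots,\binom jD$.
\end{proof}

For a gate token $a$ of level $i$, define its \emph{weight} in cell $z$ by
\[
w_z(a)=\max\{\Delta_z(a\mid C):|C|\le D,\ C\text{ of level at most }i\}>0 .
\]
Define also the \emph{tolerance} $\tau_z=\max\{\Delta_z(t_0\mid C):|C|<K\}$.

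\begin{lemma}\label{lem:weights}
Let $z$ be a good cell.
\begin{enumerate}
\item[(i)] $\tau_z\le\mu^rw_z(e)/K$.
\item[(ii)] $w_z(r,z_r)<\mu^rw_z(e)$.
\item[(iii)] Every rule $a\to(a',a'')$ of $z$ satisfies $\max\{w_z(a'),w_z(a'')\}\ge w_z(a)/(2\Lambda)$.
\item[(iv)] Let $z'$ be a good cell that agrees with $z$ outside coordinate $i$. Then $w_{z'}(e)\le2w_z(e)$, and $w_{z'}(a)\ge w_z(a)-\mu^rw_z(e)$ for every gate token $a$ of level at most $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $C$ with $|C|\le D$, and $h<H$. By Lemma~\ref{lem:low}(ii), there is a polynomial $\varphi$ of degree at most $D$ with $\varphi(j)=F_z(C+jt_h)-F_z(C)$ for $j=0,\dots,L$. It satisfies $\varphi(0)=0$ and increases along these integers. Let $k=2^{D+1}$, so that $L=Dk$. Lagrange interpolation at $0,k,\dots,Dk$ gives
\[
\varphi(1)=\sum_{j=1}^D\varphi(jk)\prod_{\substack{0\le l\le D\\ l\ne j}}\frac{1/k-l}{j-l}
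\ \le\ \varphi(L)\sum_{j=1}^D\frac1k\binom Dj\ \le\ \frac{\varphi(L)}2 .
\]
By (R3), $\varphi(L)<\Delta_z(t_{h+1}\mid C)$. Hence $\Delta_z(t_h\mid C)\le\frac12\Delta_z(t_{h+1}\mid C)$. By (R4) and (R1),
\[
\Delta_z(t_H\mid C)<F_z((D+1)e)-F_z(\emptyset)\le(D+1)\,w_z(e).
\]
So $\Delta_z(t_0\mid C)\le2^{-H}Kw_z(e)$ whenever $|C|\le D$. Lemma~\ref{lem:low}(i) yields $\tau_z\le\Lambda K2^{-H}w_z(e)$, and the choice of $H$ gives the claim.

(ii) Let $C$ attain $w_z(r,z_r)$. By (R5), $w_z(r,z_r)<F_z(C+(K-D)t_0)-F_z(C)\le K\tau_z$. Now apply (i).

(iii) Let $C$ attain $w_z(a)$. The tokens $a'$ and $a''$ have the same level, which is at least that of $a$. By (R2) and Lemma~\ref{lem:low}(i),
\[
w_z(a)<\Delta_z(a'\mid C)+\Delta_z(a''\mid C+a')\le w_z(a')+\Lambda w_z(a'').
\]

(iv) Let $C$ attain $w_z(a)$. Two applications of (R6) give
\begin{align*}
F_z(C+a)&<F_{z'}(C+a+t_0)\le F_{z'}(C+a)+\tau_{z'},\\
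F_{z'}(C)&<F_z(C+t_0)\le F_z(C)+\tau_z .
\end{align*}
Adding them shows that $w_z(a)\le w_{z'}(a)+\tau_z+\tau_{z'}$. By symmetry, (i) and $K\ge3$,
\[
|w_z(a)-w_{z'}(a)|\le\frac{\mu^r}{3}\bigl(w_z(e)+w_{z'}(e)\bigr).
\]
Taking $a=e$, which has level $1\le i$, gives $w_{z'}(e)\le2w_z(e)$. The right-hand side is then at most $\mu^rw_z(e)$.
\end{proof}

\begin{lemma}\label{lem:sound}
If every satisfying set of the circuit has size at least $\sigma$, then $|\theta|\ge\sigma^r/(r+1)$.
\end{lemma}

\begin{proof}
Let $Z_0$ be the set of good cells, and for $i\in[r]$ let
\[
Z_i=\{z\in Z_0:\ w_z(i,z_i)\ge\mu^iw_z(e)\}.
\]
We have $|Z_0|\ge N^r-|\theta|$, and $Z_r=\emptyset$ by Lemma~\ref{lem:weights}(ii). We will show that
\begin{equation}\label{eq:rec}
|Z_i|\ge\frac{\sigma}{N}\,|Z_{i-1}|-|\theta|\qquad(i\in[r]).
\end{equation}
Since $\sigma\le N$, iterating~\eqref{eq:rec} gives $0=|Z_r|\ge\sigma^r-(r+1)|\theta|$, which proves the lemma.

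Let $z\in Z_{i-1}$ and put $\beta=4\mu^iw_z(e)$. Then
\begin{equation}\label{eq:out}
w_z(i,o)\ge\frac{\mu^{i-1}w_z(e)}{2\Lambda}=(2\Lambda)^{|G|-1}\beta .
\end{equation}
For $i=1$ this holds because $(1,o)=e$. For $i>1$ it follows from Lemma~\ref{lem:weights}(iii), applied to the rule $(i-1,z_{i-1})\to((i,o),(i,o))$.

Let $Y_z=\{x\in X:w_z(i,x)\ge\beta\}$. The \emph{height} of a gate is the length of a longest path from an input to it. We claim that a gate $g$ of height $h$ with $w_z(i,g)\ge(2\Lambda)^h\beta$ is true under $Y_z$. For an input, this is the definition of $Y_z$. Otherwise, Lemma~\ref{lem:weights}(iii) gives weight at least $(2\Lambda)^{h-1}\beta$ to one argument of $g$ if $g$ is an OR gate, and to both if it is an AND gate. The claim follows by induction on $h$. The output has height at most $|G|-1$, so~\eqref{eq:out} shows that $Y_z$ satisfies the circuit. Hence $|Y_z|\ge\sigma$.

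For $x\in Y_z$, let $z'$ be obtained from $z$ by replacing $z_i$ with $x$. If $z'$ is good, Lemma~\ref{lem:weights}(iv) gives
\[
w_{z'}(i,x)\ge(4\mu^i-\mu^r)\,w_z(e)\ge2\mu^iw_z(e)\ge\mu^iw_{z'}(e),
\]
so $z'\in Z_i$. We have produced at least $\sigma|Z_{i-1}|$ pairs $(z,z')$. Each cell $z'$ occurs in at most $N$ of them, and at most $|\theta|$ cells are not good. This proves~\eqref{eq:rec}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:end}

By~\eqref{eq:size} and Lemma~\ref{lem:compl}, $R$ is acyclic and $n\le\kappa\log|R|$ for a constant $\kappa$ depending only on $\varepsilon$. Recall that $5\delta\le\varepsilon$.

Suppose that an exact cover exists. Lemma~\ref{lem:circuit} provides a satisfying set with $|Y|^r\le Q^{\delta}$. Lemma~\ref{lem:compl} then gives a model $\theta$ of degree $\dg(R)=2W$ with
\[
\ws(\theta)=O(WQ^{3\delta})\le Q^{4\delta}\le|R|^{\varepsilon}.
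\]

Suppose that no exact cover exists. Lemma~\ref{lem:sound} applies with $\sigma=N^{1-\delta}$, so every model satisfies
\[
\card(\theta)\ge\frac{Q^{1-\delta}}{r+1}\ge Q^{1-2\delta}\ge|R|^{(1-2\delta)/(1+3\delta)}\ge|R|^{1-5\delta}\ge|R|^{1-\varepsilon}.
\]
This completes the proof. \qed

\section{Approximability of $\card$, $\ws$ and $\lex$}\label{sec:cons}

Let $\opt(R)$ denote any one of $\min_{\theta\in\Theta^R}\card(\theta)$, $\min_{\theta\in\Theta^R}\ws(\theta)$ and $\card_{\lex}(R)$. The length of the input is $\Theta(n|R|)$.

\begin{corollary}\label{cor:approx}
There is an absolute constant $\gamma>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, the following hold for all fixed $\varepsilon\in(0,1)$ and $k\ge1$.
\begin{enumerate}
\item[(i)] No polynomial-time algorithm approximates $\opt(R)$ within $(n|R|)^{1-\varepsilon}$.
\item[(ii)] No algorithm running in time polynomial in $|R|$ and $2^n$ approximates $\opt(R)$ within $2^{\gamma n}$.
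\item[(iii)] No polynomial-time algorithm always returns a model, of whatever degree, of cardinality at most $(n\cdot\opt(R))^k\,|R|^{1-\varepsilon}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with a parameter $\varepsilon'$. Since $\card\le\ws$, each of the three optima is at most $|R|^{\varepsilon'}$ on yes-instances and at least $|R|^{1-\varepsilon'}$ on no-instances. As $n=O(\log|R|)$, an algorithm as in (i) separates the two cases on large instances when $2\varepsilon'<\varepsilon$. An algorithm as in (iii) does so when $(k+1)\varepsilon'<\varepsilon$.

For (ii), take $\varepsilon'=1/4$, let $\kappa$ be the corresponding constant, and put $\gamma=1/(3\kappa)$. Then $2^n\le|R|^{\kappa}$, so the algorithm runs in polynomial time. Its ratio is at most $|R|^{1/3}$, while the gap is $|R|^{1/2}$.
\end{proof}

Item (iii) says that $\theta$-additive models admit no Occam algorithm in the sense of Blumer et al.~\cite{BEHW}. Bounding the degree does not remove the difficulty either.

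\begin{corollary}\label{cor:degree}
Let $d\ge1$ be a fixed integer and $\varepsilon\in(0,1)$. On instances with $\dg(R)=d$, it is NP-hard to approximate $\opt(R)$ within $|R|^{1-\varepsilon}$. It is also NP-hard within $n^{\gamma d}$, where $\gamma$ is the constant of Corollary~\ref{cor:approx}.
\end{corollary}

\begin{proof}
Take an instance from Subsection~\ref{sec:constr}. Split $\mathcal F$ into $d$ parts of size at most $\lceil n/d\rceil$, each meeting $E$. The new elements are the nonempty subsets of the parts, and their number is $n'\le d\,2^{\lceil n/d\rceil}=O(|R|^{\kappa/d})$. Replace each alternative $A$ by the set $A'$ of new elements contained in $A$. This yields a set $R'$ of comparisons with $|R'|=|R|$.

For a set $S'$ of new elements we have $I_{A'}(S')=I_A(\bigcup S')$. Taking unions thus turns a model of $R'$ into a model of $R$ of no larger cardinality. One of these unions must be $E$, so $\dg(R')\ge d$. Conversely, replacing each interaction by its nonempty intersections with the parts turns a model of $R$ into a model of $R'$ of degree $d$, without increasing $\card$ or $\ws$. Hence $\dg(R')=d$, and the gap of Theorem~\ref{th:main} is preserved.

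The first claim follows. For the second, use the gap $|R|^{1/2}$ and note that $(n')^{\gamma d}=O(|R|^{1/3})$.
\end{proof}

\begin{remark}
These bounds match elementary algorithms. As observed in~\cite{GOOS}, the alternatives occurring in an acyclic $R$ themselves form a model. This gives ratio $2|R|$ for $\card$ and $2n|R|$ for $\ws$. For $\lex$, start from a utility function of minimum degree and rewrite its $|R|$ utility differences using linearly independent columns. This shows that
\[
1\le\card_{\lex}(R)\le\min\{|R|,\ 2^n,\ (n+1)^{\dg(R)}\}
\]
for nonempty $R$. The exponent $1-\varepsilon$ is therefore optimal for all three criteria, and the factors $2^{\gamma n}$ and $n^{\gamma d}$ are optimal up to the value of $\gamma$.
\end{remark}

\section{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, no efficient method can guarantee a $\theta$-additive model polynomially smaller than the data, even when a very small one exists. This remains true when there are so few elements that all possible interactions can be listed.

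Two questions remain open. Our constant $\gamma$ is extremely small, and we do not know whether a ratio $2^{(1-\varepsilon)n}$ is already NP-hard to achieve. Also, our comparisons generate only a partial order. The proof does not cover preferences obtained by rating or ranking all $2^n$ alternatives.

\end{document}
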